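\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{prop}{Proposition}
\newtheorem*{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Optimal filtering of Markov chains]{Filtering random edges from Markov chains\\ up to the optimal noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spectral embedding is computed from a Markov chain on the data, and a few random transitions between distant points can destroy it. Suppose that edges are added with probability $p$ to a graph of bounded degree on $n$ vertices. Steinerberger gave a filter for which the number $N$ of surviving false edges satisfies $\E N\le cnp+cn^2p^2+n^3p^3/2$. For each $\kappa\ge2$ we give a filter with
$$\E N\le Cnp\qquad\text{for all}\quad p\le n^{-2/\kappa}/C.$$
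It removes no true edge if the graph has polynomial growth and is locally $\kappa$-edge-connected. With probability $1-O(n^2p^\kappa)$ no edge between distant points survives, and the low spectrum is then restored. Both bounds and the threshold $n^{-2/\kappa}$ are optimal up to constants, and every exponent larger than $2/\kappa$ is reached in polynomial time. We also determine, for every graph of degree $n^{o(1)}$, the least number of errors a filter can make, up to $o(n)$ and an arbitrarily small change in the exponent of $p$. A single local filter attains this minimum on the nearest neighbour graph of any point cloud of fixed dimension.
\end{abstract}
\maketitle

\section{Introduction}
Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CoL} describe a data set by a random walk between nearby points, and use the slowly decaying modes of the walk as coordinates. These modes decay slowly because the walk needs many steps to cross the data. Erroneous edges between distant points take that property away, so it is natural to filter the chain before embedding it.

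Steinerberger \cite{S} proposed to replace the non-lazy transition matrix by the normalized entrywise minimum of its first few powers. He analyzed this filter in the following model. A graph on $n$ vertices has at most $c$ vertices in each ball of radius $2$, and every missing edge is inserted independently with probability $p$. His theorem states that the number $N$ of inserted edges that survive satisfies
\begin{equation}\label{old}
\E N\le cnp+cn^2p^2+\tfrac12n^3p^3 .
\end{equation}
This rules out long false edges when $p\ll1/n$. He asked whether other ways of using the local structure can do better.

We answer this question by finding the best possible guarantees in the same model. The shape of the true graph is not known to our filters.
\begin{itemize}
\item If the graph has polynomial growth and adjacent vertices are joined by $\kappa$ short edge-disjoint paths, then the last two terms of \eqref{old} can be replaced by $Cn^2p^\kappa$, for $p\le n^{-2/\kappa}/C$ and with no true edge lost (Theorem \ref{main}). The number of random edges that can be tolerated rises from order $n$ to order $n^{2-2/\kappa}$, which is sharp.
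\item A local filter, computable in polynomial time, does the same for $p\le n^{-2/\kappa-\varepsilon}$ (Theorem \ref{local}).
\item Without any connectivity assumption, the least possible number of errors at $p=n^{-\alpha}$ is essentially the number of edges of \emph{strength} below $1/\alpha$. A local filter attains it whenever the graph can be cut into small pieces by deleting few edges (Theorem \ref{best}).
\end{itemize}

\section{Rewarding local connectivity in the Markov chain}
\subsection{Motivation.} On an unweighted graph, the filter of \cite{S} keeps exactly the edges that lie in a triangle. Take a triangle containing a false edge and split it into the pieces held together by true edges. Each piece can be placed in about $n$ ways and each false edge costs a factor $p$. This accounts for the three terms of \eqref{old}.
\begin{center}
\begin{tabular}{l c c c}
pieces & 1 & 2 & 3\\
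false edges & 1 & 2 & 3\\
order of the expected count & $np$ & $n^2p^2$ & $n^3p^3$
\end{tabular}
\end{center}
If every piece had to be attached by $\kappa$ edges, a configuration with $m\ge2$ pieces would cost $(np^{\kappa/2})^m$, which suggests the threshold $n^{-2/\kappa}$.

There are two obstacles. Small subgraphs need not inherit the connectivity of the graph: every finite subgraph of $\mathbb{Z}^2$ has a vertex of degree at most $2$. Large configurations, on the other hand, come in so many shapes that the noise can contain some of them. We overcome both with the polynomial volume growth that one expects of data on a manifold.

\subsection{The method.} A \emph{filter} is a rule, possibly randomized, that assigns to the observed graph $Y$ a spanning subgraph $\Phi(Y)$. The filtered chain $Q$ is the simple random walk on $\Phi(Y)$, with isolated vertices left in place.

Fix integers $\kappa\ge2$ and $\ell,K,d\ge1$, and write $B(x,r)$ for a ball in the graph metric. Let $\cG=\cG(\kappa,\ell,K,d)$ be the class of finite graphs such that
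\begin{enumerate}
\item[(G)] $|B(x,r)|\le Kr^d$ for all vertices $x$ and all $r\ge1$;
\item[(C)] the ends of every edge are joined by $\kappa$ edge-disjoint paths of length at most $\ell$, one of which may be the edge itself.
\end{enumerate}
The \emph{global filter} is
$$\boxed{\ \Phi_{\cG}(Y)=\text{the union of all subgraphs of $Y$ that belong to $\cG$.}\ }$$
An edge \emph{crosses} a partition of a vertex set if its ends lie in two different parts. Given an integer $s\ge2$ and positive integers $g(2),\dots,g(s)$, the \emph{local filter} $\Phi_{s,g}$ keeps an edge $xy$ of $Y$ if there is a set $U\ni x,y$ of at most $s$ vertices such that
$$\boxed{\ \begin{array}{c}\text{every partition of $U$ into $m$ parts that separates $x$ from $y$}\\ \text{is crossed by at least $g(m)$ edges of $Y$.}\end{array}\ }$$
For fixed $s$ this takes time $O(n^s)$. The choice $s=3$, $g(m)=m$ keeps the same edges as the filter of \cite{S}.

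\section{Error detection}
\subsection{Earlier results.} Condition (C) is due to Chung \& Lu \cite{CL}, and Andersen, Chung \& Lu \cite{ACL} study a version with short flows. They show that the largest subgraph satisfying such a condition approximately recovers a local graph from sparse random noise. This is the work closest to Theorems \ref{main} and \ref{local}. Their filter needs no growth assumption. However, with high probability it removes nothing once $p\ge n^{-1+1/\ell+\varepsilon}$, since $Y$ then contains $\kappa$ edge-disjoint random graphs of diameter at most $\ell$ (see \cite{B}). Our global filter is theirs with (G) added, and the exponent of its threshold does not depend on $\ell$.

Parthasarathy, Sivakoff, Tian \& Wang \cite{PSTW} filter by the Jaccard index, and Kahle, Tian \& Wang \cite{KTW} by cliques. They treat random geometric graphs of at least logarithmic degree and also allow deletions, which we do not. Section \ref{circle} shows that at bounded degree cliques can lose a factor $2$ in the exponent.

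A second line of work assumes that the hidden graph is drawn from a known family, usually the copies of one graph. Ding, Wu, Xu \& Yang \cite{DWXY} find the recovery thresholds for nearest neighbour graphs on a circle. General results are due to Mossel, Niles-Weed, Sohn, Sun \& Zadik \cite{MNSSZ}, Huleihel \cite{H} and, for uniformly sparse families, Hou \& Liu \cite{HL}. The work closest to Theorem \ref{best} is that of Lee, Pernice, Rajaraman \& Zadik \cite{LPRZ}. They compute the optimal error from a density decomposition when the hidden graph has $v$ vertices and $\omega(v\log v)$ edges. For other graphs they describe it by a variational problem involving fractional expectation thresholds. Theorem \ref{best} gives an explicit answer for sparse spanning graphs, and shows that for geometric data the shape need not be known.

\subsection{Setup.} Let $G=(V,E)$ have $n$ vertices, and let $Y$ arise from $G$ by inserting each missing edge independently with probability $p\in(0,1)$. The edges of $G$ are \emph{true} and the other edges of $Y$ are \emph{false}. The \emph{length} of a pair of vertices is their distance in $G$, possibly infinite. For a given filter, let
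\begin{itemize}
\item $N$ be the number of false edges it keeps,
\item $N_s$ be the number of those that have length at least $s$, and
\item $M$ be the number of true edges it removes.
\end{itemize}
As in \cite{S}, the bounds on false edges only require $G$ to have small neighbourhoods. For $p=\varepsilon n^{-2/\kappa}$ with $\varepsilon$ small, the first theorem removes all long false edges with probability at least $1-C\varepsilon^\kappa$.

\begin{thm}\label{main}
Let $G$ have maximum degree at most $\Delta$ and put $s=2\kappa\ell$. There is a constant $C=C(\Delta,\kappa,\ell,K,d)$ such that for $p\le n^{-2/\kappa}/C$ the filter $\Phi_\cG$ satisfies
$$\E N\le Cnp\qquad\text{and}\qquad \E N_s\le Cn^2p^\kappa .$$
If $G\in\cG$, then $M=0$.
\end{thm}

We need to know that few graphs satisfy (G). The argument is a standard combination of ball growing and counting by separators (compare \cite{BBK}).

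\begin{lem}\label{few}
{\rm(a)} Let a graph on $v$ vertices satisfy {\rm(G)} and let $0<\varepsilon\le1$. One can delete at most $\varepsilon Kv$ edges so that every component has at most $K(1+2\varepsilon^{-1}\log v)^d$ vertices.

{\rm(b)} The number $T(v)$ of isomorphism types of graphs on $v$ vertices that satisfy {\rm(G)} is at most $C(K,d)^v$.
\end{lem}
\begin{proof}
(a) Pick a vertex $x$ and the least integer $r\ge0$ with $|B(x,r+1)|\le(1+\varepsilon)|B(x,r)|$. Then $(1+\varepsilon)^r\le v$, so $r\le2\varepsilon^{-1}\log v$. At most $\varepsilon K|B(x,r)|$ edges leave $B(x,r)$. Delete them, set the ball aside and repeat in the remaining graph, which still satisfies (G).

(b) Let $v$ be large and apply (a) with $\varepsilon=v^{-1/(2d)}$. The components have at most $v/2$ vertices, so they can be grouped into two sets of at most $3v/4$ vertices each. The graph is determined by the sizes of these sets, the two induced graphs, and at most $\varepsilon Kv$ edges between them. There are at most $v^{2\varepsilon Kv}$ choices for these edges. Hence, for $v\ge v_0(K,d)$,
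$$\frac{\log T(v)}{v}\le v^{-1/(3d)}+\max_{1\le u\le3v/4}\frac{\log T(u)}{u}.$$
When this is iterated, the added terms are dominated by a convergent geometric series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The last claim holds because $G\subseteq Y$. For the others, let $xy$ be a false edge of a subgraph $H\subseteq Y$ with $H\in\cG$. We group nearby false edges before counting them; a similar device appears in \cite{DWXY}.

Form an auxiliary graph whose vertices are the ends of the false edges of $H$. Its \emph{red} edges are these false edges. Two of its vertices are joined by a \emph{blue} edge if $H$ contains a path of at most $\ell$ true edges between them. A pair may carry both colours. Let $A$ be the connected component containing $xy$. Let $j$ be its number of red edges and $m$ its number of \emph{clusters}, meaning the components of the blue graph on the vertices of $A$.

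The graph $A$ has at most $2j$ vertices. Vertices adjacent in $A$ are within distance $\ell$ in $H$, so $A$ satisfies (G) with $K\ell^d$ in place of $K$. In particular it has $O(j)$ edges. By Lemma \ref{few}, there are at most $C_1^j$ possibilities for $A$ up to isomorphism, including the colours and the marked edge $xy$.

Each possibility can be placed in $V$ in at most $n^m(\Delta+1)^{2\ell j}$ ways. Indeed, we may place one vertex of each cluster freely and then follow blue edges, which have length at most $\ell$ in $G$. The $j$ red edges of a given placement are all false edges of $Y$ with probability at most $p^j$. Thus the expected number of surviving false edges with parameters $(m,j)$ is at most
$$n^m(C_2p)^j .$$
Assume $C_2p\le n^{-2/\kappa}/2$, so that $C_2p\le1/2$ and $n(C_2p)^{\kappa/2}\le1/2$.

\smallskip
\textit{Case 1: $m=1$.} Summing over $j\ge1$ gives a contribution of at most $2C_2np$ to $\E N$. A blue path joins $x$ to $y$, so $xy$ has length less than $2j\ell$. Only terms with $j>\kappa$ can therefore contribute to $\E N_s$, and their sum is at most $2n(C_2p)^\kappa$.

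\smallskip
\textit{Case 2: $m\ge2$.} As $A$ is connected, every cluster contains an end $u$ of a red edge $uw$ with $w$ in another cluster. Consider the $\kappa$ paths from $u$ to $w$ in $H$ given by (C). Each contains a false edge, since otherwise $uw$ would be blue. The first false edge on each path starts at $u$ or at a blue neighbour of $u$, and these $\kappa$ edges are distinct. So every cluster contains at least $\kappa$ ends of red edges, and $2j\ge\kappa m$. The contribution of this case is at most
$$\sum_{m\ge2}\ \sum_{j\ge\kappa m/2}n^m(C_2p)^j\le2\sum_{m\ge2}\left(n(C_2p)^{\kappa/2}\right)^m\le4n^2(C_2p)^\kappa .$$

\smallskip
This proves the bound on $\E N_s$. The bound on $\E N$ follows because $np^{\kappa-1}\le np^{\kappa/2}\le1$, which gives $n^2p^\kappa\le np$.
\end{proof}

\subsection{Filtering in polynomial time.} The global filter searches through all subgraphs. At an arbitrarily small cost in the exponent, it is enough to inspect sets of bounded size.

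\begin{thm}\label{local}
For every $\alpha>2/\kappa$ there are $s$ and $\theta$, depending only on $\alpha$ and $\cG$, with the following property. For $p\le n^{-\alpha}$, the filter $\Phi_{s,g}$ with $g(m)=\lceil\theta m\rceil$ satisfies all conclusions of Theorem \ref{main}, with this $s$ and with $C$ depending also on $\alpha$.
\end{thm}

The first lemma controls the false edges. For $s=3$ and $g(m)=m$ it is \eqref{old} up to absolute constants.

\begin{lem}\label{false}
If all balls of radius $s-1$ in $G$ have at most $c$ vertices, then $\Phi_{s,g}$ satisfies
$$\E N\le cnp+\E N_s,\qquad \E N_s\le\sum_{m=2}^s c^{\min(s-m,\,2g(m))}\,n^m\,(s^4p)^{g(m)} .$$
\end{lem}
\begin{proof}
At most $cn$ pairs have length less than $s$, which gives the first inequality. Let a false edge $xy$ of length at least $s$ be kept on account of the set $U$. The components of $G[U]$ form a partition into $m\ge2$ parts that separates $x$ from $y$, and all edges crossing it are false. List $g=g(m)$ distinct crossing edges, beginning with $xy$, and choose a root in each part.

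Apart from roots, the listed edges have at most $t=\min(s-m,2g)$ ends, each within distance $s-1$ of a root. The roots and these ends can be chosen in at most $n^m(mc)^t$ ways, allowing repetitions. The list can then be chosen in at most $s^{2g}$ ways. It consists of false edges with probability at most $p^g$. Since $m^t\le s^{2g}$, the claim follows.
\end{proof}

The main point is that true edges survive, although a ball of $G$ may be poorly connected near its boundary.

\begin{lem}\label{merge}
Fix $\cG$ and $0<\theta<\kappa/2$. For each integer $r\ge1$ there is an integer $R(r)\ge r$ with the following property. Let $G\in\cG$ and $U\supseteq B(x,R(r))$. If a partition of $U$ is crossed by an edge of $G$ with both ends in $B(x,r)$, then some $t\ge2$ of its parts have at least $\theta t$ edges of $G$ running between them.
\end{lem}
\begin{proof}
Put $\gamma=\kappa/(2\theta)>1$. Choose $I$ with $\gamma^I>K^2(r+I\ell)^{2d}$ and set $R(r)=r+I\ell$. Let $a_i$ be the number of crossing edges with both ends in $B(x,r+i\ell)$. Since $a_0\ge1$ and $a_I<\gamma^I$, we have $a_{i+1}\le\gamma a_i$ for some $0\le i<I$.

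Consider the $t\ge2$ parts that contain an end of one of the edges counted by $a_i$. Applying (C) to such an edge shows that each of these parts is left by at least $\kappa$ edges counted by $a_{i+1}$. Hence $\kappa t\le2a_{i+1}\le2\gamma a_i$, that is, $a_i\ge\theta t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
We first choose $\theta<\kappa/2$ such that
\begin{equation}\label{theta}
\lceil\theta m\rceil\ge\kappa+(m-2)/\alpha\qquad\text{for all }m\ge2 .
\end{equation}
Any fixed $\theta_0\in(1/\alpha,\kappa/2)$ works for all $m$ beyond some $m_0$. Take $\theta\in[\theta_0,\kappa/2)$ with $(\kappa/2-\theta)m_0<1/2$. For $m\le m_0$, the integer $2\lceil\theta m\rceil$ exceeds $\kappa m-1$. Thus $\lceil\theta m\rceil\ge\kappa m/2$, which implies \eqref{theta}. Put $r_1=R(1)$, $r_2=R(r_1)$ and $s=\max(2,Kr_2^d)$.

By \eqref{theta}, $n^mp^{g(m)}\le n^2p^\kappa$ for $p\le n^{-\alpha}$. Lemma \ref{false} with $c=(\Delta+1)^s$ now gives both bounds on false edges, using $n^2p^\kappa\le np$ as before.

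It remains to show that every edge $xy$ of a graph $G\in\cG$ is kept. We count only edges of $G$, since further edges can only help. Among all partitions of $B(x,r_2)$ choose one that minimizes
$$(\text{number of crossing edges})-\theta\cdot(\text{number of parts}).$$
Merging $t$ parts with at least $\theta t$ edges between them would lower this quantity. By Lemma \ref{merge}, no edge inside $B(x,r_1)$ crosses the partition. This ball is connected, so it lies in a single part $U$, and $|U|\le s$. Splitting $U$ cannot lower the quantity either. Hence every partition of $U$ into $m'$ parts is crossed by at least $\theta(m'-1)$ edges.

Now take a partition of $U$ into $m$ parts that separates $x$ from $y$. Lemma \ref{merge} with $r=1$ gives $t$ parts with at least $\theta t$ edges between them. Merging these leaves $m-t+1$ parts, which are still crossed by at least $\theta(m-t)$ edges. The original partition is therefore crossed by at least $\theta m$ edges, and $xy$ is kept.
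\end{proof}

\subsection{Sharpness.} The lower bounds hold near every connected graph of $\cG$, once the secondary parameters are relaxed. Put
$$\cG'=\cG\big(\kappa,\ \kappa^2\ell+1,\ 2^d(\kappa+2)K,\ d\big).$$
Theorem \ref{main} applies to $\cG'$ with the same $\kappa$, so on this class the upper and lower bounds match.

\begin{prop}
Fix $s\ge2$. Let $G\in\cG$ be connected, with $n$ sufficiently large, and let the true graph range over the members of $\cG'$ on $V$ that contain $G$.
\begin{enumerate}
\item[(a)] For $p\le1/2$, every filter has $\E(N+M)\ge np/4$ on one of these graphs.
\item[(b)] A filter that has $M=0$ almost surely on all of them has $\E N_s\ge n^2p^\kappa/C$ on $G$, where $C=C(\cG)$.
\item[(c)] If $n^2p^\kappa\to\infty$, no filter achieves $M=N_s=0$ with probability at least $2/3$ on all of them.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $D$ be the set of pairs of length $2$. Every vertex is in such a pair, so $|D|\ge n/2$. Adding any subset of $D$ to $G$ gives a graph in $\cG'$. Indeed, distances shrink by a factor of at most $2$. If $xy\in D$ has midpoint $z$, take the union of the paths given by (C) for $xz$ and $zy$. It has at most $2\kappa\ell$ edges, and fewer than $\kappa$ edges cannot separate $x$ from $y$ in it. Menger's theorem gives (C) for $xy$.

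Now add each pair of $D$ to the true graph independently with probability $p$. Such a pair is a true edge with probability $p$ and a false edge with probability $p(1-p)$. The conditional law of $Y$ is the same in both cases. The filter therefore errs on the pair with probability at least $p(1-p)$, and we sum over $D$.

(b) Choose greedily $\lfloor n/(2^dK)\rfloor$ vertices $u$ at mutual distance at least $3$, and for each a set $X_u$ of $\kappa$ neighbours. These sets are disjoint and cover at most $n/2$ vertices. For each such $u$, and each uncovered $v$ at distance more than $s$ from $u$, consider the star joining $v$ to $X_u$. This gives $Z\ge n^2/C$ edge-disjoint stars, all of whose edges have length at least $s$.

Adding one star to $G$ gives a graph in $\cG'$. A new ball is covered by $\kappa+2$ old balls of the same radius. For (C), take the union of the star and the paths for the edges $ux$ with $x\in X_u$. A cut separating $v$ from a vertex of $X_u$ either contains the whole star or separates $u$ from some vertex of $X_u$. In both cases it has at least $\kappa$ edges, and Menger's theorem applies again.

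A graph $Y\supseteq G$ containing a star has positive probability when that star is true. So the filter must keep every star it sees, and $\E N_s\ge Zp^\kappa$.

(c) Let the true graph be $G$ with a uniformly chosen star added. The likelihood ratio of $Y$, relative to its law under $G$, is the number of stars in $Y$ divided by $Zp^\kappa$. Its variance under $G$ is at most $1/(Zp^\kappa)\to0$, so the total variation distance between the two laws tends to $0$. But the filter would have to output a whole star with probability at least $2/3$ under one law and at most $1/3$ under the other.
\end{proof}

\subsection{The best filter for a given graph.} Data may be well connected in some places and poorly connected in others. We now drop (C) and ask for the least possible value of $\E(N+M)$.

A graph is \emph{$\sigma$-strong} if every partition of its vertices into $m$ parts is crossed by at least $\sigma(m-1)$ edges. The \emph{strength} of an edge of $G$ is the largest $\sigma$ such that the edge lies in a $\sigma$-strong subgraph. This is a classical notion from the packing of spanning trees \cite{Cu,F}. For $a>0$ put
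$$w(a)=\text{the number of edges of $G$ of strength less than }1/a .$$
A filter is \emph{invariant} if $\Phi(\pi Y)$ and $\pi\Phi(Y)$ have the same law for every graph $Y$ on $V$ and every permutation $\pi$ of $V$. This only forbids it to use the names of the vertices. It may be designed with full knowledge of the isomorphism type of $G$.

\begin{thm}\label{best}
Fix $0<\delta<\alpha$. Let $p=n^{-\alpha}$ and let $G=G_n$ have maximum degree at most $n^{o(1)}$.
\begin{enumerate}
\item[(a)] Every invariant filter has $\E(N+M)\ge w(\alpha+\delta)-o(n)$.
\item[(b)] Some invariant filter, depending on $G$, has $\E(N+M)\le w(\alpha-\delta)+o(n)$.
\item[(c)] Let $2\le s\le n^{o(1)}$. Suppose that balls of radius $s$ have at most $n^{o(1)}$ vertices, and that deleting a set $D$ of edges leaves components of at most $s$ vertices. Then $\Phi_{s,g}$ with $g(m)=\lceil(m-1)/(\alpha-\delta/2)\rceil$ satisfies
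$$\E N=o(n)\qquad\text{and}\qquad M\le w(\alpha-\delta)+2\alpha|D|/\delta .$$
\end{enumerate}
\end{thm}

In particular, if $w(a)/n$ converges to a function $\omega(a)$ that is continuous at $\alpha$, then the least possible error is $(\omega(\alpha)+o(1))n$. If also $|D|=o(n)$, the local filter comes arbitrarily close to it as $\delta\to0$, and it uses no information about $G$ except $s$.

\begin{proof}
We start with some facts about an edge set $A\subseteq E$. Let $\beta(A)$ be the number of components of $(V,A)$. Adding edges merges fewer components when more edges are already present:
\begin{equation}\label{sub}
\beta(S)-\beta(S\cup A)\le\beta(S')-\beta(S'\cup A)\qquad\text{if }S'\subseteq S .
\end{equation}
Let $S_a\subseteq E$ maximize $a|S|+\beta(S)$, and have largest size among the maximizers. Then
\begin{align}
\beta(S_a\setminus F)&\le\beta(S_a)+a|F|&&\text{for }F\subseteq S_a,\label{in}\\
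\beta(S_a\cup A)&\le\beta(S_a)-a|A|&&\text{for }A\subseteq E\setminus S_a,\label{out}
\end{align}
and \eqref{out} is strict if $A\ne\emptyset$.

As is known from the theory of principal partitions \cite{F}, $S_a$ is the set of edges of strength at least $1/a$. To see this, note that every component of $S_a$ is $(1/a)$-strong by \eqref{in}. Conversely, let $H$ be $(1/a)$-strong, let $A=E(H)\setminus S_a$, and let $H-A$ have $m$ components. By \eqref{sub}, $\beta(S_a)-\beta(S_a\cup A)\le m-1\le a|A|$, so $A=\emptyset$. Hence $w(a)=|E\setminus S_a|$.

We also need two counts, which hold uniformly in $A$:
\begin{equation}\label{count}
\#\{\text{permutations }\pi:\ \pi A\subseteq E\}\le n^{\beta(A)+o(n)},\qquad|\mathrm{Aut}(V,A)|\ge n^{\beta(A)-o(n)} .
\end{equation}
For the first, place one vertex of each component freely and follow a spanning forest, with at most $n^{o(1)}$ choices per step. For the second, put $h=\lfloor(\log n)^{1/3}\rfloor$. The number $b$ of components with at most $h$ vertices is at least $\beta(A)-n/h$. They fall into $T\le2^{h^2}=n^{o(1)}$ isomorphism types, with multiplicities $b_1,\dots,b_T$. Permuting isomorphic components gives at least $\prod_i b_i!\ge b!/T^b\ge n^be^{-n}2^{-h^2n}$ automorphisms.

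\smallskip
\textit{Part (a).} We use the planting argument of \cite{AC}, as is done for planted subgraphs in \cite{MNSSZ,LPRZ}. Put $S=S_{\alpha+\delta}$, $W=E\setminus S$ and $\Gamma=\mathrm{Aut}(V,S)$. By invariance, the expected error is unchanged if the true edge set is $\pi E=S\cup\pi W$, with $\pi$ uniform in $\Gamma$.

For a pair $e\notin S$ let $\rho_e=\mathbb{P}(e\in\pi W\mid Y)$. Given $Y$, the filter errs on $e$ with probability at least $\min(\rho_e,1-\rho_e)\ge\rho_e-\rho_e^2$. Let $\pi'$ be a conditionally independent copy of $\pi$ given $Y$, and put $J=|\pi W\cap\pi'W|$. Summing over $e$ gives
$$\E(N+M)\ge|W|-\E J .$$

Let $\mathbb{P}_0$ be the law of $Y$ when the true edge set is $S$. Given $\pi$, the density of $Y$ with respect to $\mathbb{P}_0$ is $L_\pi=p^{-|W|}\mathbf 1_{\{\pi W\subseteq Y\}}$. Let $L$ be the average of $L_\pi$ over $\Gamma$. Then $(\pi,\pi',Y)$ has density $L_\pi L_{\pi'}/L$ with respect to the product of two uniform measures and $\mathbb{P}_0$. Moreover $\E_0L_\pi L_{\pi'}=p^{-J}$. Therefore
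$$\E\big(L\,n^{\delta J}\big)=\frac1{|\Gamma|}\sum_{\pi\in\Gamma}n^{(\alpha+\delta)|\pi W\cap W|}.$$
Group the permutations according to $A=\{e\in W:\pi e\in W\}$, and note that $\pi(S\cup A)\subseteq E$. By \eqref{count} and \eqref{out},
$$\E\big(L\,n^{\delta J}\big)\le\sum_{A\subseteq W}n^{(\alpha+\delta)|A|+\beta(S\cup A)-\beta(S)+o(n)}\le2^{|W|}n^{o(n)}=n^{o(n)} .$$
The last step uses $|W|\le n/(\alpha+\delta)$, which also follows from \eqref{out}. Finally $\E\log L\ge0$, since it is a relative entropy. Jensen's inequality gives $\delta\log n\cdot\E J\le o(n\log n)$, so $\E J=o(n)$.

\smallskip
\textit{Part (b).} Put $S=S_{\alpha-\delta}$. The filter returns a uniformly chosen copy $\pi S$ contained in $Y$, or no edges if there is none. Since $Y$ contains $S$, we have $N+M=w(\alpha-\delta)+2N$.

Each copy arises from $|\mathrm{Aut}(V,S)|$ permutations. If its set of false edges is $\pi F$, then $\pi(S\setminus F)\subseteq E$. Fix $\varepsilon>0$. By \eqref{count} and \eqref{in}, the expected number of copies with at least $\varepsilon n$ false edges is at most
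$$\sum_{\substack{F\subseteq S\\|F|\ge\varepsilon n}}n^{\beta(S\setminus F)-\beta(S)+o(n)}p^{|F|}\le n^{o(n)}\sum_{\substack{F\subseteq S\\|F|\ge\varepsilon n}}n^{-\delta|F|}\le n^{o(n)-\delta\varepsilon n/2}\big(1+n^{-\delta/2}\big)^{|E|}.$$
As $|E|\le n^{1+o(1)}$, this is $n^{-\delta\varepsilon n/2+o(n)}$. Hence $\E N\le\varepsilon n+o(1)$ for every $\varepsilon>0$.

\smallskip
\textit{Part (c).} Put $a=\alpha-\delta/2$. In Lemma \ref{false} we have $c^2s^4p=n^{-\alpha+o(1)}$, so
$$\E N\le n^{1-\alpha+o(1)}+n\sum_{m\ge2}\big(n^{1-\alpha/a+o(1)}\big)^{m-1}=o(n).$$
Let $S=S_{\alpha-\delta}$, and let $S'$ be the set $S_a$ formed in the graph $G-D$. The components of $S'$ are $(1/a)$-strong and have at most $s$ vertices, so the filter keeps all of $S'$. Put $A=S\setminus(S'\cup D)$. We apply \eqref{out} in $G-D$, then \eqref{sub} together with $(S\cap S')\cup A\subseteq S$, and then \eqref{in} in $G$:
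$$a|A|\le\beta(S')-\beta(S'\cup A)\le\beta(S\cap S')-\beta(S)\le(\alpha-\delta)(|A|+|D|).$$
Thus $|A|+|D|\le2a|D|/\delta$. Since $M\le|E\setminus S|+|A|+|D|$, the proof is complete.
\end{proof}

\section{Examples}
\subsection{Setup.} We first record what the filters do for the embedding. For an edge set $A$ write $\cE_A(f)=\sum_{xy\in A}(f(x)-f(y))^2$. Let $G\in\cG$ be connected, and let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of the Laplacian form $\cE_E$, with orthonormal eigenfunctions $\phi_i$. The embedding $x\mapsto(\phi_1(x),\dots,\phi_j(x))$ is determined, up to an orthogonal map, by the projection $\Pi$ onto the span of $\phi_1,\dots,\phi_j$. Hats denote the same objects for the filtered graph.

\begin{cor}
Use the filter of Theorem \ref{main} or Theorem \ref{local}, in its range of $p$.
\begin{enumerate}
\item[(a)] Let $1\le j\le n-2$ and $t>0$. With probability at least $1-C(n^2p^\kappa+jp/t)$,
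$$\lambda_i\le\hat\lambda_i\le(1+t)\lambda_i\quad(1\le i\le j),\qquad(\lambda_{j+1}-\lambda_j)\,\|\Pi-\hat\Pi\|_F^2\le2t(\lambda_1+\dots+\lambda_j).$$
\item[(b)] Let $G$ be regular of known degree $\Delta$. From the filtered graph, simultaneously delete all edges whose two ends both have degree above $\Delta$. The result never contains a false edge, and it equals $G$ with probability at least $1-C(n^2p^\kappa+np^2)$.
\end{enumerate}
\end{cor}
The idea of using known degrees to denoise a graph goes back to \cite{MFP}.

\begin{proof}
Let $F$ be the set of false edges of $Y$ of length less than $s$. Outside an event of probability $Cn^2p^\kappa$, the filtered edge set lies between $E$ and $E\cup F$.

(a) Route each pair of length less than $s$ along a shortest path. Every true edge is used a bounded number of times, so Cauchy--Schwarz gives $\E\,\cE_F(f)\le Cp\,\cE_E(f)$ for each fixed $f$. Hence $X=\sum_{i=1}^j\cE_F(\phi_i)/\lambda_i$ exceeds $t$ with probability at most $Cjp/t$. By Cauchy--Schwarz again, $\cE_F\le X\cE_E$ on the span of $\phi_0,\dots,\phi_j$. The min-max principle gives the eigenvalue bounds.

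For the projections, put $h_i=\|\hat\Pi\phi_i\|^2\in[0,1]$. Then $h_0=0$ and $\sum_{i>j}h_i=\sum_{i=1}^j(1-h_i)=\frac12\|\Pi-\hat\Pi\|_F^2$. Therefore
$$\tfrac12(\lambda_{j+1}-\lambda_j)\|\Pi-\hat\Pi\|_F^2\le\sum_{i\ge1}\lambda_ih_i-\sum_{i=1}^j\lambda_i=\sum_{i=1}^j\big(\cE_E(\hat\phi_i)-\lambda_i\big)\le\sum_{i=1}^j(\hat\lambda_i-\lambda_i).$$

(b) Both ends of a surviving false edge have degree above $\Delta$. If $N_s=0$, a true edge is deleted only when each of its ends meets an edge of $F$. These two edges are distinct, so this has probability $O(p^2)$ for each of the $O(n)$ true edges.
\end{proof}

\subsection{The lattice.} Let $G=(\mathbb{Z}/L\mathbb{Z})^d$ with $d\ge2$ fixed and $L\ge5$. It has no triangles, and \cite{S} points out that the original filter deletes every edge of the square lattice. The ends of the edge from $0$ to $e_1$ are joined by the edge itself, by $2d-2$ paths of length $3$, and by the path
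$$0,\ -e_1,\ -e_1+e_2,\ -e_1+2e_2,\ 2e_2,\ e_1+2e_2,\ 2e_1+2e_2,\ 2e_1+e_2,\ 2e_1,\ e_1 .$$
Hence $G\in\cG(2d,9,3^d,d)$. For $p=o(n^{-1/d})$ the global filter keeps all true edges and, with high probability, no long false edge. For $p=o(n^{-1/2})$ the Corollary returns $G$ exactly, so that $o(n^{3/2})$ random edges are removed completely.

Beyond the exponent $1/d$ nothing can be recovered. By (C), at least $2d$ edges leave any nonempty proper vertex set, so such a set of $v$ vertices spans at most $d(v-1)$ edges. All strengths are therefore at most $dn/(n-1)$. If $p=n^{-\alpha}$ with $0<\alpha<1/d$, Theorem \ref{best} shows that every invariant filter makes at least $(1-o(1))|E|$ errors on average.

\subsection{The circle.}\label{circle} Join each of $n$ points on a circle to its $k$ nearest neighbours on either side, with $k\ge3$ fixed. This graph satisfies (C) with $\kappa=2k$. To check it, consider a finite cut in the corresponding graph on $\mathbb{Z}$. If one side is finite, its extreme points send $2k$ edges across the cut. Otherwise the cut separates $-\infty$ from $+\infty$ and has at least $1+2+\dots+k\ge2k$ edges. Menger's theorem and translation invariance give $2k$ paths of bounded length, and these project to the circle for large $n$.

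The threshold for long false edges is thus $n^{-1/k}$. Since $\lambda_1=\lambda_2$ and $\lambda_3/\lambda_2\to4$, the Corollary shows that for $p=o(n^{-1/k})$ the planar embedding is asymptotically that of the unperturbed circle. By comparison, a clique filter that keeps the true edges must accept cliques of size $k+1$. It then keeps every star joining a distant point to $k$ consecutive points, and such stars appear once $p\gg n^{-2/k}$.

Theorem \ref{local} and the Corollary also recover this graph exactly, in polynomial time, for $p=o(n^{-1/2})$. For noise that only inserts edges, this is the exponent obtained in \cite{DWXY} by maximum likelihood.

\subsection{Arbitrary point clouds.} Fix $k$ and $d\ge2$, and let $G$ be the $k$-nearest neighbour graph of any $n$ points in $\mathbb{R}^d$ with distinct distances. By \cite{MTTV}, $G$ has bounded degree, and each of its subgraphs on $v$ vertices has a balanced separator of size $O(v^{1-1/d})$. Separating repeatedly leaves components of at most $s$ vertices after $O(ns^{-1/d})$ edges have been deleted.

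Theorem \ref{best}(c) therefore applies with $s=\lceil\log\log n\rceil$ and $|D|=o(n)$, with no assumption on how the points were sampled. For constant $s$ the filter runs in polynomial time and makes at most $w(\alpha-\delta)+O(\alpha ns^{-1/d}/\delta)+o(n)$ errors on average.

Growing degrees are covered as well. If (G) holds with $K=n^{o(1)}$, then Lemma \ref{few}(a) with $\varepsilon=1/(K\log n)$ gives the hypotheses of Theorem \ref{best}(c) with $|D|=o(n)$.

\subsection{Concluding remark.} The size $s$ produced by the proof of Theorem \ref{local} is large and grows as $\alpha$ approaches $2/\kappa$, so we make no claim about practical running times. We do not know whether the full range $p\le n^{-2/\kappa}/C$ can be reached in polynomial time. It would also be useful to know how close a filter built from a few matrix products can come to the bound of Theorem \ref{best}.

\end{document}
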